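# Rank Stabilization of LoRA at Every Rank, Width and Training Step

Claude

*Autonomous unpublished manuscript*

## Abstract

A LoRA adapter $\gamma BA$ of rank $r$ needs a scaling factor $\gamma$ that keeps its output from exploding or collapsing as $r$ varies. The rsLoRA theorem gives $\gamma\asymp r^{-1/2}$ for SGD, in the limit $r\to\infty$ with the width $d$ and the number of steps $n$ held fixed. Adapters are normally used with $r<d$ and trained with Adam. We prove two-sided bounds on the forward and backward moments of an adapter for all $r$, $d$ and $n$, with constants independent of all three. The bounds cover SGD and Adam with any $\epsilon\ge0$, and they allow the loss gradients to depend arbitrarily on the adapter. They assume Gaussian inputs and a bound on the movement of $A$, which we show is needed. The stabilizing factor is $(r+r^2/d)^{-1/4}$ for SGD and $(r+r^2/d)^{-1/2}$ for Adam with negligible $\epsilon$. This recovers the rsLoRA exponent in its original limit. For $r<d$, it shows that this exponent is correct for Adam and incorrect for SGD. A companion theorem treats Adam and Muon in arbitrary networks, with arbitrary data and batch size.

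## 1 Introduction

Low-rank adaptation (LoRA) fine-tunes a frozen weight matrix by adding a trainable product of two thin matrices, multiplied by a scaling factor (Hu et al., 2022). The rank of the product controls the cost of training. Comparing ranks requires a rule for changing the scaling factor along with the rank.

Kalajdzievski (2023) called an adapter rank-stabilized if its outputs and input gradients stay of order one as the rank grows. His main theorem states that this happens exactly for factors of order $r^{-1/2}$, and the resulting method is known as rsLoRA. The argument treats SGD and replaces the Gram matrix $A_0^\top A_0$ of the initialization by its mean. For Gaussian entries of variance $\sigma^2$, however,

$$\mathbb E|A_0^\top A_0x|^2=\sigma^4\big(r^2+r(d+1)\big)|x|^2 .$$

The mean accounts only for the term $r^2$, which is the smaller term whenever the adapter has low rank. The theorem therefore covers neither the ranks nor the optimizer used in practice.

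In this paper we determine the size of the adapter without taking a limit. Put $N=\min(r,d)$. On a new input, after $n\le N$ steps, the output has order $\sqrt{n(r+r^2/d)}$ times an explicit function of the hyperparameters. This holds whatever the rest of the network feeds back, provided the gradient entries are of order one. For $n>N$ the feedback matters, and we give upper and lower bounds that are both attained. We also show that the output on inputs already trained on obeys a different law, so that one factor cannot in general stabilize both.

The proof rests on the fact that the total displacement produced by Adam is linear in the signs of the gradients once their magnitudes are fixed. Combined with a Gaussian Brascamp–Lieb inequality and chaining, this gives estimates that hold for all feedback sequences at once.

## 2 Background and Relevant Works

We recall LoRA and the optimizers we study, and then review earlier scaling analyses. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$. The symbol $\asymp$ means equality up to constant factors.

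### 2.1 Low-Rank Adapters (LoRA)

An adapter replaces a frozen matrix $W\in\mathbb R^{d'\times d}$ by $W+\gamma BA$, with $A\in\mathbb R^{r\times d}$ and $B\in\mathbb R^{d'\times r}$. Training starts from a random $A_0$ and from $B_0=0$. At step $t=0,1,\dots$, let $x_t$ be the input of the layer and $v_t$ the gradient of the loss at its output. The gradients for $B$ and $A$ are then

$$\gamma\, v_t(A_tx_t)^\top\qquad\text{and}\qquad \gamma\, B_t^\top v_tx_t^\top .$$

Fix $\beta_1\ge0$ and $\beta_2$ with $\beta_1^2<\beta_2<1$. For the gradient history $g=(g_0,g_1,\dots)$ of one parameter, put

$$\mu_t(g)=\sum_{s\le t}c_{ts}g_s,\qquad [g]_t=\Big(\sum_{s\le t}q_{ts}g_s^2\Big)^{1/2},$$

$$c_{ts}=\frac{(1-\beta_1)\beta_1^{t-s}}{1-\beta_1^{t+1}},\qquad q_{ts}=\frac{(1-\beta_2)\beta_2^{t-s}}{1-\beta_2^{t+1}} .$$

*SGD* with learning rate $\eta$ subtracts $\eta\mu_t(g)$ from the parameter, and plain SGD is the case $\beta_1=0$. *Adam* (Kingma and Ba, 2015) subtracts $\eta\mu_t(g)/([g]_t+\epsilon)$, with $0/0=0$. We write $\eta$ for the learning rate of $B$ and $\eta_A$ for that of $A$.

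### 2.2 Scaling Analyses

The rsLoRA analysis follows the infinite-width method of Yang and Hu (2021), which Yang and Littwin (2023) extended to adaptive optimizers. The factor $r^{-1/2}$ has since been obtained from a one-step variance calculation (Liu et al., 2025) and by matching curvature at initialization (Zhang et al., 2026). Schulman et al. (2025) argue heuristically for $1/r$, viewing the adapter as a sum of $r$ similarly distributed rank-one terms. Hayou et al. (2024) let the width grow at fixed rank and recommend $\eta_A\ll\eta$. Hao et al. (2024) observe that under SGD the factor $A$ can stay near $A_0$ and act as a random projection. We use this idea as well.

The closest result is that of Chen, Villar and Hayou (2026), who let $r\le d$ grow together. They consider sign descent on one repeated sample for a fixed number of steps, with $\sigma^2=1/d$ and $\eta_A=\eta$. They find that the output on that sample changes by order $\max(\eta\gamma r,\eta^2\gamma rd)$ per step.

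Our main theorem concerns Adam itself, a stream of distinct inputs and any number of steps. It measures the output on a new input, as rank stabilization requires. Part (b) of the theorem extends the first term of their estimate to our setting.

## 3 Uniformly Rank-Stabilized Adapters

We work under the following assumptions.

**(H1)** The entries of $A_0$ are independent copies of $\sigma\xi$. Here $\xi$ is subgaussian with mean $0$ and variance $1$, and $\mathbb P(\xi=0)=0$.

**(H2)** There is a filtration $(\mathcal F_t)$ such that $A_t$, and $x_s,v_s$ for $s<t$, are $\mathcal F_t$-measurable. The input $x_t\sim\mathcal N(0,I_d)$ is independent of $\mathcal F_t$. Every entry of $v_t$ has absolute value in $[1/K,K]$.

Both Gaussian and uniform initializations satisfy (H1). In (H2), the gradient $v_t$ may depend in any way on $x_t$, on the initialization and on the training history.

The factor $B$ is trained by SGD or Adam. The factor $A$ may follow any rule. Given an integer $m\ge2$, we measure the movement of its rows $a_{t,j}$ by

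$$\rho=\max_{t\le n,\;j\le r}\frac{\|a_{t,j}-a_{0,j}\|_{4m}}{\sigma\sqrt d}.$$

**Definition 3.1.** Let $e\sim\mathcal N(0,I_{d'})$ be independent of training. The *responses* of the adapter after $n$ steps are the forward quantities $|(\gamma B_nA_nx_n)_i|$ for $i\le d'$, and the backward quantity $|\gamma A_n^\top B_n^\top e|/\sqrt{d'}$. A family of adapters indexed by $(r,d,d')$ is **uniformly rank-stabilized** at step $n$, to order $m$, if the moments of orders $1,\dots,m$ of all responses lie between two positive constants independent of $r,d,d'$.

This adapts the definition of Kalajdzievski (2023) so that the width may vary. We test the backward pass on an independent vector because a prescribed vector may lie in the kernel of $B_n^\top$.

Put

$$N=\min(r,d),\qquad \Lambda=\sqrt{r+r^2/d},\qquad \bar\gamma=\gamma\sigma\sqrt d,\qquad
\kappa=\begin{cases}\bar\gamma&\text{for SGD},\\ \bar\gamma/(\bar\gamma+\epsilon)&\text{for Adam}.\end{cases}$$

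**Theorem 3.2.** *There are constants $c_0,c,C>0$, depending only on $m,K,\beta_1,\beta_2$ and the law of $\xi$, with the following property. Let $r,d,d',n\ge1$, $\gamma,\eta,\sigma>0$ and $\epsilon\ge0$ be arbitrary. Assume (H1), (H2) and*

$$\rho\le c_0\frac{\sqrt N}{N+n}. \tag{H3}$$

*(a) Every response $O$ satisfies*

$$c\,\eta\bar\gamma\kappa\,\Lambda\sqrt{\min(n,N)}\;\le\;\mathbb E\,O\;\le\;\|O\|_m\;\le\;C\,\eta\bar\gamma\kappa\,\Lambda\sqrt{n+n^2/N}.$$

*For $n\le N$ both sides have order $\eta\bar\gamma\kappa\Lambda\sqrt n$. For $n>N$, each side is attained up to a constant by plain SGD with suitable feedback.*

*(b) If in addition $n\le cN$ and $\rho\le c_0/\sqrt d$, then for every $i$ the output on the training inputs satisfies*

$$c\,\eta\bar\gamma\kappa\,r\;\le\;\mathbb E\Big(\frac1n\sum_{t<n}(\gamma B_nA_nx_t)_i^2\Big)^{1/2}\le\;C\,\eta\bar\gamma\kappa\,r .$$

The bounds are proved in Appendix A, and the examples attaining them are in Appendix B.1. Condition (H3) holds trivially when $A$ is frozen. When $A$ is trained, it can be checked from the hyperparameters.

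**Proposition 3.3.** *Assume (H1) and (H2), and put $\chi=n\gamma\sqrt{\eta\eta_Add'}$.*

1. *If $A$ is trained by Adam, then $\rho\le Cn\eta_A/\sigma$.*
2. *If both factors are trained by SGD and $\chi\le1$, then $\rho\le C\chi^2$.*
3. *If both factors are trained by Adam with $\epsilon>0$ and $\chi\le\epsilon$, then $\rho\le C(\chi/\epsilon)^2$.*

See Appendix B.2 for the proof. The scaling factor can now be read off.

**Corollary 3.4.** *Fix $n,m,K,\beta_1,\beta_2$ and the law of $\xi$. A family satisfying (H1)–(H3) is uniformly rank-stabilized if and only if*

$$\bar\gamma\asymp\frac1{\sqrt{\eta\Lambda}}\quad\text{for SGD},\qquad\qquad \bar\gamma\asymp\frac1{\eta\Lambda}+\sqrt{\frac{\epsilon}{\eta\Lambda}}\quad\text{for Adam}.$$

*Suppose that only $r$ and $\gamma=\gamma_r\to0$ vary, and that both factors are trained by SGD or both by Adam with $\epsilon>0$. Then (H3) holds automatically for large $r$, and the criterion becomes $\gamma_r\asymp r^{-1/2}$.*

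*Proof.* By Theorem 3.2(a), stabilization is equivalent to $\eta\bar\gamma\kappa\Lambda\asymp1$. For SGD we have $\bar\gamma\kappa=\bar\gamma^2$, and for Adam $\bar\gamma\kappa\asymp\min(\bar\gamma,\bar\gamma^2/\epsilon)$. Solving for $\bar\gamma$ gives the two formulas. In the last setting, Proposition 3.3 gives $\rho=O(\gamma_r^2)$, while $\Lambda\asymp r$ and $\kappa\asymp\gamma_r$. ∎

The last statement gives the conclusion of the rsLoRA theorem under (H1) and (H2). When $\eta$ and $\sigma\sqrt d$ are constants, the stabilizing factors are as follows.

| Optimizer | New inputs, $r\le d$ | New inputs, $r\ge d$ | Training inputs |
|---|---|---|---|
| SGD | $r^{-1/4}$ | $d^{1/4}r^{-1/2}$ | $r^{-1/2}$ |
| Adam, $\epsilon=0$ | $r^{-1/2}$ | $d^{1/2}r^{-1}$ | $r^{-1}$ |

The rsLoRA theorem corresponds to the middle entry of the first row. In the setting of part (b), the output on training inputs exceeds the output on new inputs by a factor of order $\sqrt{N/n}$. So when $N/n\to\infty$, no scaling factor keeps both of order one.

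Our input assumption is stronger than the moment assumption in the rsLoRA theorem. Some strengthening is necessary once $v_t$ may depend on the inputs. For example, take $d=d'=1$, random signs $x_t=\pm1$, $v_0=1$ and $v_1=-x_0x_1$. Then plain SGD gives $B_2=0$ at every rank.

In a deep network, the inputs of an adapter are neither Gaussian nor independent of the other adapters. We can remove all assumptions on the training data if we ask only for the largest second moment along the trajectory. Let $G_t\in\mathbb R^{d'\times d}$ be the minibatch gradient with respect to the merged weight, so that the factor gradients are $\gamma G_tA_t^\top$ and $\gamma B_t^\top G_t$. All adapters vanish initially, so $G_0$ is independent of $A_0$, and we condition on it. Define

$$M_n=\max_{t\le n}\big(\mathbb E\|\gamma B_tA_t\|_F^2\big)^{1/2}.$$

This is the largest root-mean-square norm of the forward or backward image of an independent standard Gaussian vector. By *Muon* we mean the idealized form of the optimizer of Jordan et al. (2024). It moves each factor by its learning rate times $-UV^\top$, where $U\Sigma V^\top$ is the compact singular value decomposition of that factor's momentum.

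**Theorem 3.5.** *Let $A_0$ have independent $\mathcal N(0,\sigma^2)$ entries. Let the network, the other adapters, the data and the batch size be arbitrary. The constants below depend only on $\beta_1,\beta_2$.*

*(i) Train both factors by Adam with $\epsilon=0$, and suppose that $G_0$ has no zero row. Put $S_0=\gamma\eta\sigma\sqrt{d'r(r+d)}$ and $S_1=\gamma\eta\eta_Ar\sqrt{dd'}$. Then*

$$cS_0\le M_n\le C(nS_0+n^2S_1).$$

*(ii) In (i), suppose also that $n\ge2$, $\beta_1\ge1/2$ and $G_t=v_tx_t^\top$ for $t=0,1$. Suppose that almost surely $x_1$ has no zero entry and $\langle v_1,\operatorname{sign}v_0\rangle\ne0$. Then $M_n\ge c(S_0+S_1)$ for every $\eta_A\ge0$.*

*(iii) Train both factors by Muon with $n\eta_A\le\sigma\sqrt{r+d}$, and suppose that $\operatorname{rank}G_t\le k_G:=\operatorname{rank}G_0$ for all $t$. Put $S_2=\gamma\eta\sigma\sqrt{\min(r,k_G)(r+d)}$. Then*

$$cS_2\le M_n\le Cn^{3/2}S_2 .$$

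The proof is in Appendix B.3. In the setting of (ii) with $n$ fixed, the stabilizing exponent for Adam changes from $1/2$ to $1$ at rank of order $\min(d,\sigma^2/\eta_A^2)$. Part (ii) also shows that the order $N^{-1/2}$ in (H3) cannot be improved (Appendix B.4). By (iii), the factor $r^{-1/2}$ is correct at every rank for Muon when $k_G\asymp d$.

## 4 Relation to Experimental Results

We report no new experiments. Our theorems concern sizes and not final losses, so the following comparisons are qualitative.

The main experiments of Kalajdzievski (2023) use AdamW with ranks up to 2048, which is below the width of the model. With $\gamma\propto1/r$ the training curves barely depend on the rank, and with $\gamma\propto r^{-1/2}$ they improve as the rank grows. This agrees with the Adam row of the table. The factor $1/r$ makes the effect on training inputs independent of the rank. The factor $r^{-1/2}$ lets that effect grow like $\sqrt r$ while the response to new inputs stays fixed.

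At the small learning rates used for full fine-tuning, Zhang et al. (2026) find that the best factor is close to a multiple of $r^{-1/2}$. This is the scaling that keeps $S_0$ constant for $r\le d$. Chen et al. (2026) tune a common learning rate $\eta=\eta_A$ and find optima for which $\gamma\eta^2r$ is roughly constant. This is the scaling that keeps $S_1$ constant.

Real activations are anisotropic, which can move the crossover well below $d$. In the setting of Theorem 3.5(i), let $x$ be an independent centered input with covariance $\Sigma$, and let $g$ be the unit vector along row $i$ of $G_0$. Appendix B.3 shows that

$$\mathbb E(\gamma B_1A_1x)_i^2=\gamma^2\eta^2\sigma^2\Big(r\operatorname{tr}\Sigma+\frac2\pi r(r-1)\,g^\top\Sigma g\Big). \tag{1}$$

At the first step, the role of $d$ is thus played by $\operatorname{tr}\Sigma/g^\top\Sigma g$.

## 5 Conclusion

We bounded the moments of a LoRA adapter from both sides, uniformly in the rank, the width and the number of steps, for SGD and Adam under arbitrary feedback. The rank enters through $\sqrt{r+r^2/d}$. As a result, the factor $r^{-1/2}$ is correct for SGD above the width and for Adam below it. It remains open to extend the step-by-step bounds of Theorem 3.2 to minibatches and to inputs with a general covariance.

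## Appendix A. Proof of Theorem 3.2

Constants $c,C$ may change from line to line and depend only on $m,K,\beta_1,\beta_2$ and the law of $\xi$. The constant $c_0\le1$ is chosen last, and no other constant depends on it. Besides elementary inequalities, we use two published results.

**Fact 1** (Chen, Dafnis and Paouris, 2015, Theorem 1(i)). Let $\zeta_1,\dots,\zeta_r\in\mathbb R^k$ be centered and jointly Gaussian, with $\operatorname{Cov}(\zeta_j,\zeta_l)=\Gamma_{jl}I_k$ and $\Gamma_{jj}=1$. If $\Gamma\preceq\operatorname{diag}(p_1,\dots,p_r)$, then for all measurable $f_j\ge0$,

$$\mathbb E\prod_jf_j(\zeta_j)\le\prod_j\big(\mathbb Ef_j(\zeta_j)^{p_j}\big)^{1/p_j}.$$

**Fact 2** (Vershynin, 2018, Theorems 4.4.5 and 3.1.1). Consider an $a\times b$ matrix of independent copies of a centered subgaussian variable of variance one. Its operator norm is at most $C(\sqrt a+\sqrt b+y)$ with probability at least $1-2e^{-y^2}$. The norm of a given row differs from $\sqrt b$ by more than $y$ with probability at most $2e^{-cy^2}$.

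### A.1 Normalization

Replace $A_t$ by $A_t/(\sigma\sqrt d)$ and $\gamma$ by $\bar\gamma$. This changes neither the adapter nor the gradient for $B$. Write the rows of $A_0$ as $a_j=\lambda_j\omega_j$ with $|\omega_j|=1$. Then $\lambda_j>0$ almost surely, $\mathbb E\lambda_j^2=1$, and $\|a_{t,j}-a_j\|_{4m}\le\rho$.

Fix an output coordinate $i$, and from now on write $v_t$ for the $i$th entry of the output gradient. Let $\iota=0$ for SGD and $\iota=\kappa$ for Adam, and define

$$D_t(u)=\iota[u]_t+1-\iota,\qquad \psi_t(u)=\mu_t(u)/D_t(u).$$

For both optimizers, row $i$ of $B_n$ equals $-\eta\kappa\,b^\top$, where

$$b_j=\sum_{t<n}\psi_t(u_j),\qquad u_{js}=v_s\langle a_{s,j},x_s\rangle .$$

All estimates below are uniform in $\iota\in[0,1]$. Every history at which we evaluate $\psi_t$ has $[u]_t>0$ almost surely.

Put $Y=|A_n^\top b|$. We will prove

$$c\,r\sqrt{\min(n,N)/N}\le\mathbb EY\le\|Y\|_m\le C\frac r{\sqrt N}\sqrt{n+n^2/N}. \tag{2}$$

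Since $r/\sqrt N\asymp\Lambda$, this implies the bounds in part (a), as follows. Given $\mathcal F_n$, the $i$th output is a centered Gaussian with standard deviation $\eta\bar\gamma\kappa Y$. The conditional $L^1$ and $L^m$ norms of $\bar\gamma A_n^\top B_n^\top e$ are comparable to $\|\bar\gamma B_nA_n\|_F=\eta\bar\gamma\kappa(\sum_iY_i^2)^{1/2}$, where $Y_i$ is the value of $Y$ for row $i$. Finally, Jensen's and Minkowski's inequalities give

$$\Big(\sum_i(\mathbb EY_i)^2\Big)^{1/2}\le\mathbb E\Big(\sum_iY_i^2\Big)^{1/2},\qquad \Big\|\Big(\sum_iY_i^2\Big)^{1/2}\Big\|_m\le\Big(\sum_i\|Y_i\|_m^2\Big)^{1/2}.$$

We next record some properties of the optimizer. With $\vartheta=\beta_1/\sqrt{\beta_2}<1$, we have $c_{ts}\le C\vartheta^{t-s}\sqrt{q_{ts}}$ and $c_{tt}\ge1-\beta_1$. Also $\min(1,[u]_t)\le D_t(u)\le1+[u]_t$. Hence

$$|\mu_t(u)|\le C[u]_t,\qquad \frac{c_{ts}|u_s|}{D_t(u)}\le C\vartheta^{t-s}(1+|u_s|),\qquad \frac{c_{tt}}{D_t(u)}\ge\frac c{1+[u]_t}. \tag{3}$$

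Since $\iota|\mu_t(u')|\le CD_t(u')$ and $|D_t(u)-D_t(u')|\le\iota[u-u']_t$, we have

$$|\psi_t(u)-\psi_t(u')|\le C[u-u']_t/D_t(u).$$

If $\iota\le1/2$, then $D_t\ge1/2$. If $\iota>1/2$, then $D_t(u)\ge[u]_t/2$ and $|\psi_t|\le C$. In either case,

$$|\psi_t(u)-\psi_t(u')|\le C[u-u']_t+C\min\Big(1,\frac{[u-u']_t}{[u]_t}\Big). \tag{4}$$

Put $\ell_j=\max(1,\lambda_j)$, $T=\sum_j\ell_j^2$ and $P=\|\sum_j\ell_j^2\omega_j\omega_j^\top\|$. Note that $P\ge\|A_0\|^2$. Let $\Pi$ be the orthogonal projection onto the row space of $A_0$, which has dimension at most $N$.

**Lemma A.1.** *We have $\mathbb E\lambda_j\ge c$. For every $q\ge1$,*

$$\|\lambda_j\|_q\le C_q,\qquad\|T\|_q\le C_qr,\qquad\|P\|_q\le C_qr/N,\qquad \lim_{\tau\to0}\sup_d\sqrt d\;\mathbb P(\lambda_j<\tau)^{1/q}=0 .$$

*Proof.* Fact 2 bounds the moments of $\lambda_j$, and hence those of $T$. Interpolation between $\mathbb E\lambda_j^2=1$ and $\mathbb E\lambda_j^4\le C$ gives $\mathbb E\lambda_j\ge c$.

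Next, $P\le4\|A_0\|^2+\#\{j:\lambda_j<1/2\}$. By Fact 2, the first term has $L^q$ norm at most $C_q(1+r/d)$, and $\mathbb P(\lambda_j<1/2)\le2e^{-cd}$. The second term therefore has $L^q$ norm at most $C_qr/d$.

For the limit, the same exponential bound handles all large $d$. For each of the finitely many other values of $d$, use $\mathbb P(\lambda_j=0)=0$. ∎

### A.2 Freezing $A$ on a window

Fix $1\le k\le n$. Let $J=\{n-k,\dots,n-1\}$ and $\mathcal G=\mathcal F_{n-k}$, and let $X$ be the $d\times k$ matrix with columns $x_s$, $s\in J$. For $s\in J$ put $\zeta_{js}=\langle\omega_j,x_s\rangle$ and $z_{js}=\lambda_j\zeta_{js}$. Given $\mathcal G$, the matrix $X$ is standard Gaussian, and so is each vector $\zeta_j=(\zeta_{js})_{s\in J}$.

Let $\mathcal V=\{w\in\mathbb R^J:1/K\le|w_s|\le K\text{ for all }s\}$. For $w\in\mathcal V$, let $u_j(w)$ be the history that agrees with $u_j$ before $J$ and equals $w_sz_{js}$ for $s\in J$. Define

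$$F_j(w)=\sum_{t\in J}\psi_t(u_j(w)),\qquad b_j^-=\sum_{t<n-k}\psi_t(u_j),$$

and define the error $\mathcal E$ by

$$b=b^-+F(v)+\mathcal E,\qquad v=(v_s)_{s\in J}. \tag{5}$$

The vector $b^-$ is $\mathcal G$-measurable, and it vanishes if $k=n$.

**Lemma A.2.** *For every $\delta>0$, if $c_0$ is small enough in terms of $\delta$, then $\|\mathcal E\|_{2m}\le\delta\sqrt r\,(1+k/\sqrt N)$.*

*Proof.* Put $q=2m$ and $\Delta=u_j-u_j(v)$. Since $x_s$ is independent of $a_{s,j}-a_j$, we have $\|\Delta_s\|_{2q}\le C\rho$. As $\sum_sq_{ts}=1$, it follows that $\|[\Delta]_t\|_{2q}\le C\rho$.

Let $\nu_t^2=\sum_{s\in J,\,s\le t}q_{ts}\zeta_{js}^2$, so that $[u_j(v)]_t\ge\lambda_j\nu_t/K$. By (4), for any $\tau\in(0,1)$, step $t$ contributes to $|\mathcal E_j|$ at most

$$C[\Delta]_t+C\,\mathbf 1\{\lambda_j<\tau\}+C\min\big(1,[\Delta]_t/(\tau\nu_t)\big).$$

After the first $2q$ times in $J$, the variable $\nu_t^2$ is at least a constant times a $\chi^2$ variable with $2q+1$ degrees of freedom. Then $\|1/\nu_t\|_{2q}\le C$, and the last term has $L^q$ norm at most $C\rho/\tau$. At the first $2q$ times, bound the last term by $C\mathbf 1\{|\zeta_{jt}|<\tau\}+C[\Delta]_t/\tau^2$. Summing over $t$ gives

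$$\|\mathcal E_j\|_q\le Ck\big(\rho/\tau^2+\mathbb P(\lambda_j<\tau)^{1/q}\big)+C\tau^{1/q}.$$

Recall that $N\le d$ and $\rho\le c_0/\sqrt N$. Using Lemma A.1, choose first $\tau$ and then $c_0$ so that this is at most $\delta(1+k/\sqrt N)$. Conclude with $\|\mathcal E\|_q^2\le\sum_j\|\mathcal E_j\|_q^2$. ∎

### A.3 Estimates uniform in the feedback

Write $\theta_s=\operatorname{sign}w_s$. Expanding the momentum gives $F(w)=H(w)+R(w)$, where

$$H_j(w)=\sum_{s\in J}\theta_s\operatorname{sign}(\zeta_{js})\,h_{js}(w),\qquad h_{js}(w)=|w_sz_{js}|\sum_{t\in J,\,t\ge s}\frac{c_{ts}}{D_t(u_j(w))},$$

$$R_j(w)=\sum_{s<n-k}u_{js}\sum_{t\in J}\frac{c_{ts}}{D_t(u_j(w))}.$$

By (3), $\sup_w|R_j(w)|\le C\sum_{s<n-k}\vartheta^{n-k-s}(1+|u_{js}|)$. Therefore

$$\mathbb E\sup_w|R(w)|\le C\sqrt r,\qquad\text{and } R=0\text{ if }k=n. \tag{6}$$

Also by (3), $0\le h_{js}\le C\ell_j(1+|\zeta_{js}|)$. Given $\mathcal G$, the coefficient $h_{js}$ depends only on the absolute values of the entries of $w$ and $\zeta_j$. Separating signs from magnitudes in Adam is an idea found in Balles and Hennig (2018). Here we apply it to the whole trajectory.

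**Lemma A.3.** *For every $y\ge0$, with probability at least $1-Ce^{-y}$ given $\mathcal G$, all $w\in\mathcal V$ satisfy*

$$|H(w)|^2\le Ck\big(T+P(k+y)\big),$$

$$\Big|\langle H(w),A_0X\theta\rangle-\sum_{j,s}h_{js}(w)|z_{js}|\Big|\le Ck\Big(\sqrt{TP(k+y)}+P(k+y)\Big).$$

*Proof.* All probabilities and norms in this proof are conditional on $\mathcal G$.

*Step 1: a Bernstein inequality for the correlated rows.* Let $\Xi_j$ be a centered function of $\zeta_j$ with $\|\Xi_j\|_q\le Cqk\ell_j^2$ for all $q\ge1$. Expanding the exponential gives $\mathbb Ee^{\tau\Xi_j}\le\exp(C\tau^2k^2\ell_j^4)$ for $|\tau|\le c/(k\ell_j^2)$.

The matrix $(\ell_j\ell_l\langle\omega_j,\omega_l\rangle)_{jl}$ has norm $P$. Hence $\Gamma_{jl}=\langle\omega_j,\omega_l\rangle$ satisfies $\Gamma\preceq\operatorname{diag}(p_j)$ with $p_j=P/\ell_j^2$. For $|\tau|\le c/(kP)$, Fact 1 gives

$$\mathbb Ee^{\tau\sum_j\Xi_j}\le\prod_j\big(\mathbb Ee^{\tau p_j\Xi_j}\big)^{1/p_j}\le\exp(C\tau^2k^2PT).$$

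By Chernoff's bound, with probability at least $1-2e^{-y}$,

$$\Big|\sum_j\Xi_j\Big|\le Ck\big(\sqrt{TPy}+Py\big). \tag{7}$$

*Step 2: a fixed array.* Call $(f_{js})$ *admissible* if each $f_{js}$ is a function of $(|\zeta_{jt}|)_{t\in J}$ with $|f_{js}|\le\ell_j(1+|\zeta_{js}|)$. Fix such an array and a sign vector $\theta$, and put $Z_j=\sum_s\theta_s\operatorname{sign}(\zeta_{js})f_{js}$.

Given the magnitudes in row $j$, the signs in that row are independent and uniform. The inequalities of Khintchine and Cauchy–Schwarz bound the conditional $L^q$ norm of $Z_j$ by $C\min(\sqrt q,\sqrt k)\,|f_j|$, where $f_j=(f_{js})_s$. Since $\|f_j\|_q\le C\ell_j(\sqrt k+\sqrt q)$, we get $\|Z_j\|_q\le C\ell_j\sqrt{kq}$. The same bound holds for $(A_0X\theta)_j=\sum_s\theta_sz_{js}$.

Consequently, Step 1 applies to each of

$$Z_j^2-\mathbb EZ_j^2\qquad\text{and}\qquad Z_j(A_0X\theta)_j-\sum_sf_{js}|z_{js}|.$$

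The second variable is centered because its mean given the magnitudes is zero. Since $\sum_j\mathbb EZ_j^2\le CkT$, the bound (7) shows that with probability at least $1-4e^{-y}$,

$$|Z|^2\le Ck(T+Py),\qquad\Big|\langle Z,A_0X\theta\rangle-\sum_{j,s}f_{js}|z_{js}|\Big|\le Ck\big(\sqrt{TPy}+Py\big). \tag{8}$$

*Step 3: chaining.* Write $w_s=\theta_se^{\alpha_s}$ with $\alpha\in[-\log K,\log K]^J$. Moving $\alpha$ by at most $\varrho$ in the sup norm multiplies each $|w_s|$ and each $D_t(u_j(w))$ by a factor in $[e^{-\varrho},e^{\varrho}]$. For $\varrho\le3$, it therefore changes $h_{js}$ by at most $C\varrho\,\ell_j(1+|\zeta_{js}|)$.

For $l\ge0$, take a $2^{-l}$-net of the cube in the sup norm with at most $(C2^l)^k$ points. Let $\alpha^{(l)}$ be a point of this net nearest to $\alpha$. Then

$$h(\alpha)=h(\alpha^{(0)})+\sum_{l\ge1}\big(h(\alpha^{(l)})-h(\alpha^{(l-1)})\big).$$

The term of level $l$ is $C2^{-l}$ times an admissible array. There are at most $e^{C_1(l+1)k}$ choices of this array and of $\theta$. Apply (8) to each choice, with $y+(C_1+1)(l+1)k$ in place of $y$. The total probability of failure is at most $Ce^{-y}$. Both $Z$ and the expression inside the absolute value in (8) are linear in the array. Summing over $l$ with weights $C2^{-l}$ proves the lemma. ∎

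### A.4 The upper bound

Take $k=n$, so that $b=H(v)+\mathcal E$. Integrate the tail bound of Lemma A.3, and apply Lemma A.1 and Lemma A.2 with $\delta=1$. This gives

$$\|b\|_{2m}\le C\sqrt{r(n+n^2/N)}. \tag{9}$$

Since $\|A_0\|\le\sqrt P$, Hölder's inequality bounds $\|A_0^\top b\|_m$ by the right side of (2). The variable $\|A_n-A_0\|_F$ has $L^{4m}$ norm at most $\rho\sqrt r$. By (9) and (H3),

$$\|(A_n-A_0)^\top b\|_m\le Cc_0\,r\sqrt{\frac n{N+n}}\le Cc_0\,r\sqrt{\min(n,N)/N}. \tag{10}$$

This proves the upper bound in (2). Since $c_0$ is chosen last, (10) also reduces the lower bound in (2) to

$$\mathbb E|A_0^\top b|\ge c\,r\sqrt{\min(n,N)/N}. \tag{11}$$

### A.5 The lower bound for large $N$

We first bound the diagonal sum in Lemma A.3, for any $k$ and $N$. Let $\tilde z_{js}$ equal $\langle a_{s,j},x_s\rangle$ before $J$ and $z_{js}$ on $J$. By (3), every $w\in\mathcal V$ satisfies

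$$\sum_{j,s}h_{js}(w)|z_{js}|\ge Q:=c\sum_{j}\sum_{s\in J}\frac{z_{js}^2}{1+[\tilde z_j]_s}.$$

By Cauchy–Schwarz, each fraction has mean at least $(\mathbb E|z_{js}|)^2/\mathbb E(1+[\tilde z_j]_s)\ge c$. Also $\|Q\|_2\le Crk$. The Paley–Zygmund inequality gives constants $c_2,\pi_0>0$ such that

$$\mathbb P(Q\ge c_2rk)\ge2\pi_0. \tag{12}$$

Let $c_1,\delta\in(0,1)$ and $N_0\ge1/c_1$ be constants to be chosen. Suppose that $N\ge N_0$, and take $k=\min(n,\lfloor c_1N\rfloor)$. Put $\phi=A_0^\top b$ and $\phi^-=A_0^\top b^-$. Since $\phi^-$ is $\mathcal G$-measurable, $\mathbb E[|X^\top\phi^-|^2\mid\mathcal G]=k|\phi^-|^2$.

Combine Markov's inequality with Fact 2, (6), (12) and Lemmas A.1–A.3. There is a constant $L$, independent of $c_1,\delta,N_0$, such that with probability at least $\pi_0$ all of the following hold:

- $Q\ge c_2rk$, and the bounds of Lemma A.3 hold with $y=L$;
- $T\le Lr$, $\;P\le Lr/N$ and $\|\Pi X\|\le L\sqrt N$;
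- $|\mathcal E|\le L\delta\sqrt{rk}$ and $|R(v)|\le L\sqrt r\,\mathbf 1\{k<n\}$;
- $|X^\top\phi^-|\le L\sqrt k\,|\phi^-|$.

Work on this event and take $\theta=\operatorname{sign}v$. This is allowed because Lemma A.3 holds for all $w$ simultaneously. We have

$$|A_0X\theta|\le\sqrt P\,\|\Pi X\|\sqrt k\le C\sqrt{rk},\qquad |b-b^-|\le C\sqrt{rk}.$$

By (5) and the second bound of Lemma A.3,

$$\langle b-b^-,A_0X\theta\rangle\ge rk\Big(c_2-C\sqrt{k/N}-C\delta-Ck^{-1/2}\mathbf 1\{k<n\}\Big). \tag{13}$$

On the other hand, $|\phi^-|\le|\phi|+\sqrt P\,|b-b^-|\le|\phi|+Cr\sqrt{k/N}$. Since $\phi=\Pi\phi$ and $k\le N$, the left side of (13) equals

$$\langle\phi,\Pi X\theta\rangle-\langle X^\top\phi^-,\theta\rangle\le L\sqrt{Nk}\,|\phi|+Lk|\phi^-|\le C\sqrt{Nk}\,|\phi|+Crk\sqrt{k/N}. \tag{14}$$

Choose $c_1$ and $\delta$ small, and then $N_0$ large, so that the error terms in (13) and the last term in (14) total at most $c_2rk/2$. This is possible because $k/N\le c_1$, and because $k<n$ implies $k\ge\lfloor c_1N_0\rfloor$. Then $|\phi|\ge cr\sqrt{k/N}$ with probability at least $\pi_0$. As $k\ge c\min(n,N)$, this proves (11) for $N\ge N_0$.

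### A.6 The lower bound for small $N$

Let $N<N_0$. It suffices to prove that $\mathbb E|A_0^\top b|\ge cr$.

If $n=1$, take $k=1$. Then $\mathcal E=0$ and $|A_0^\top b|\,|\Pi x_0|\ge|\langle b,A_0x_0\rangle|\ge Q$. The claim follows from (12) and Markov's inequality for $|\Pi x_0|$.

If $n\ge2$, take $k=2$ and put $t=n-1$. We will find a ball of values of the last input on which no choice of $v_t$ cancels the adapter.

For $x\in\mathbb R^d$ and a scalar $w$ with $1/K\le|w|\le K$, let $u_j^{x,w}$ be the history $u_j(v)$ with its last entry replaced by $w\langle a_j,x\rangle$. Define

$$\Phi(x,w)=\sum_j\big(b_j^-+\psi_{t-1}(u_j(v))+\psi_t(u_j^{x,w})\big)\,a_j .$$

The function $\Phi$ is $\mathcal F_t$-measurable, and $A_0^\top(b-\mathcal E)=\Phi(x_t,v_t)$. Neither $u_j^0:=u_j^{0,w}$ nor $\Phi_0:=\Phi(0,w)$ depends on $w$. Abbreviate $z_j=z_{j,t-1}$ and $U_j=[u_j^0]_t$. Then $\mathbb EU_j\le C$, and $U_j\ge c|z_j|$ because $q_{t,t-1}\ge(1-\beta_2)\beta_2$.

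*Separation.* Take $x=\tau x_{t-1}$ with $0<\tau\le1$. The last entry of $u_j^{x,w}$ is $g=w\tau z_j$, and $|g|\le C\tau U_j$. Write $D=D_t(u_j^0)$ and $D'=D_t(u_j^{x,w})$. Then

$$\psi_t(u_j^{x,w})-\psi_t(u_j^0)=\frac{c_{tt}\,g}{D'}-\frac{\mu_t(u_j^0)(D'-D)}{DD'}.$$

Here $0\le D'-D\le\iota g^2/U_j$ and $\iota|\mu_t(u_j^0)|\le CD$. So the second term is at most $C\tau|g|/D'$ in absolute value. Fix the constant $\tau$ so small that this is at most half the absolute value of the first term. Since $D'\le C(1+U_j)$, every $w$ satisfies

$$\operatorname{sign}(w)\,\big\langle\Phi(\tau x_{t-1},w)-\Phi_0,\;\Pi x_{t-1}\big\rangle\ge c\sum_j\frac{z_j^2}{1+U_j}.$$

As in (12), the right side is at least $cr$ with probability bounded below. Hence there are constants $c_3,\pi_1,L'>0$ and an event in $\mathcal F_t$ of probability at least $2\pi_1$ on which

$$|\Pi x_{t-1}|\le L'\qquad\text{and}\qquad|\Phi(\tau x_{t-1},w)-\Phi_0|\ge4c_3r\quad\text{for all }w. \tag{15}$$

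*Continuity.* Suppose that $|\Pi(x-x')|\le\varrho\le1$. Then $[u_j^{x,w}-u_j^{x',w}]_t\le K\lambda_j\varrho$, while $[u_j^{x,w}]_t\ge U_j\ge c\lambda_j|\zeta_{j,t-1}|$. By (4),

$$|\Phi(x,w)-\Phi(x',w)|\le\Omega:=C\sum_j\lambda_j\Big(\lambda_j\varrho+\min\big(1,\varrho/|\zeta_{j,t-1}|\big)\Big).$$

Using $\min(1,y)\le\sqrt y$, we get $\mathbb E\Omega\le Cr\sqrt\varrho$. Fix the constant $\varrho$ so small that (15) and $\Omega\le c_3r$ hold together on an event in $\mathcal F_t$ of probability at least $\pi_1$.

*Conclusion.* On this event, put $x_*=0$ if $|\Phi_0|\ge2c_3r$, and $x_*=\tau x_{t-1}$ otherwise. In both cases $|\Phi(x_*,w)|\ge2c_3r$ for all $w$. So $|\Phi(x_t,v_t)|\ge c_3r$ whenever $|\Pi(x_t-x_*)|\le\varrho$.

Given $\mathcal F_t$, the vector $\Pi x_t$ is standard Gaussian in dimension less than $N_0$, and $|\Pi x_*|\le L'$. The ball therefore has conditional probability at least $c$, which gives $\mathbb E|A_0^\top(b-\mathcal E)|\ge cr$. Lemmas A.1 and A.2 give $\mathbb E|A_0^\top\mathcal E|\le C\delta r$. Taking $\delta$ small enough proves (11), and with it (2).

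### A.7 Training inputs

Take the constant $c$ in part (b) to be at most $\min(c_1,1/N_0)$. Then $N\ge N_0$, and Section A.5 applies with $k=n$ and $b^-=0$. The quantity in part (b) equals $\eta\bar\gamma\kappa\,\mathbb E|X^\top A_n^\top b|/\sqrt n$.

By (13), $\langle X^\top A_0^\top b,\theta\rangle\ge c_2rn/2$ with probability at least $\pi_0$. Since $|\theta|=\sqrt n$, this gives $\mathbb E|X^\top A_0^\top b|\ge cr\sqrt n$. By Hölder's inequality, Fact 2 and (9),

$$\mathbb E|X^\top A_0^\top b|\le\mathbb E\big[\|\Pi X\|\sqrt P\,|b|\big]\le Cr\sqrt n,$$

$$\mathbb E|X^\top(A_n-A_0)^\top b|\le C\sqrt d\cdot\rho\sqrt r\cdot\sqrt{rn}\le Cc_0\,r\sqrt n .$$

For small enough $c_0$, these three estimates prove part (b). ∎

## Appendix B. Ablations and additional results

### B.1 Both bounds are attained when $n>N$

Use plain SGD with $A$ frozen, in the normalization of Section A.1. Then $A_0^\top b=\sum_{t<n}v_tA_0^\top A_0x_t$.

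*The upper bound.* Let $\omega$ be a top unit eigenvector of $A_0^\top A_0$, and take $v_t=\operatorname{sign}\langle\omega,x_t\rangle$. Then

$$\mathbb E|A_0^\top b|\ge n\sqrt{2/\pi}\;\mathbb E\|A_0\|^2\ge cn\,\mathbb E\|A_0\|_F^2/N=cnr/N .$$

For $n>N$ this matches the right side of (2).

*The lower bound.* We use the standard greedy rule for balancing vectors. Put $y_t=\sum_{s<t}v_s\Pi x_s$, with $v_0=1$ and $v_t=-\operatorname{sign}\langle y_t,x_t\rangle$ for $t\ge1$. For $t\ge1$,

$$|y_{t+1}|^2=|y_t|^2-2|y_t||g|+|\Pi x_t|^2,$$

where $g$ is standard Gaussian given $\mathcal F_t$. If $|y_t|\ge2N$, concavity of the square root gives

$$|y_{t+1}|-|y_t|\le-|g|+|\Pi x_t|^2/(4N).$$

The right side has conditional mean at most $-1/2$ and bounded subexponential norm. Its conditional moment generating function is therefore at most $1-\tau/4$ at some absolute constant $\tau>0$. If $|y_t|<2N$, then $|y_{t+1}|\le2N+|\Pi x_t|$. Together these give

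$$\mathbb Ee^{\tau|y_{t+1}|}\le(1-\tau/4)\,\mathbb Ee^{\tau|y_t|}+e^{CN}.$$

Hence $\mathbb Ee^{\tau|y_n|}\le Ce^{CN}$ and $\|y_n\|_{2m}\le CN$ for all $n$. Since $|A_0^\top b|\le P|y_n|$, we get $\|A_0^\top b\|_m\le Cr$. For $n>N$ this matches the left side of (2).

### B.2 The movement of $A$: proof of Proposition 3.3

We return to the original normalization. By the first inequality in (3), one Adam step moves each entry of $A$ by at most $C\eta_A$. This proves item 1.

For item 2, let $B_{t,j}$ denote column $j$ of $B_t$. Since $\sum_{t\ge s}c_{ts}\le C$,

$$|B_{t,j}|\le C\eta\gamma\sum_{s<t}|v_s||x_s||a_{s,j}|,\qquad |a_{t,j}-a_{0,j}|\le C\eta_A\gamma\sum_{s<t}|v_s||x_s||B_{s,j}| .$$

Put $V=C\gamma\sqrt{\eta\eta_A}\sum_{s<n}|v_s||x_s|$. The discrete Gronwall inequality gives

$$|a_{t,j}|+\sqrt{\eta_A/\eta}\,|B_{t,j}|\le e^V|a_{0,j}|\qquad(t\le n).$$

Substituting into the two inequalities in turn yields $|a_{t,j}-a_{0,j}|\le V^2e^V|a_{0,j}|$. Now $V\le C\chi\cdot\frac1n\sum_{s<n}|x_s|/\sqrt d$. By Jensen's inequality, each exponential moment of this average is bounded uniformly in $n$ and $d$. Hölder's inequality gives $\rho\le C\chi^2$ when $\chi\le1$.

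For item 3, each entry of an Adam step is at most $1/\epsilon$ times the corresponding SGD expression in absolute value. The same argument then applies with $\chi/\epsilon$ in place of $\chi$. ∎

### B.3 Arbitrary networks: proof of Theorem 3.5

The first gradient for $A$ vanishes, so $A_1=A_0$ in all three parts.

*Part (i).* We have $B_1=-\eta\operatorname{sign}(G_0A_0^\top)$. Let $g$ be the unit vector along row $i$ of $G_0$. Row $i$ of $B_1A_1$ is then $-\eta\sum_j\operatorname{sign}\langle a_{0,j},g\rangle\,a_{0,j}$. The summands are independent, with mean $\sigma\sqrt{2/\pi}\,g$ and second moment matrix $\sigma^2I$. This proves (1). Taking $\Sigma=I$ and summing over $i$ gives $M_n\ge cS_0$.

For $t\le n$, the bound on Adam's steps gives

$$\|B_t\|_F\le Cn\eta\sqrt{rd'},\qquad\|A_t\|\le\|A_0\|+Cn\eta_A\sqrt{rd}.$$

The upper bound follows from $\|B_tA_t\|_F\le\|B_t\|_F\|A_t\|$ and Fact 2.

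*Part (ii).* Put $s=\operatorname{sign}(A_0x_0)\in\{\pm1\}^r$, so that $B_1=-\eta\operatorname{sign}(v_0)s^\top$. The second gradient for $A$ is $-\gamma\eta\langle v_1,\operatorname{sign}v_0\rangle\,sx_1^\top$. Hence

$$A_2-A_0=\pm\beta_*\eta_A\,s\operatorname{sign}(x_1)^\top,\qquad\beta_*=\frac{c_{11}}{\sqrt{q_{11}}}=\frac{\sqrt{1+\beta_2}}{1+\beta_1}\in[0.5,\,0.95]. \tag{16}$$

An entry of $B_2$ with gradient history $g$ equals $-\eta\big(\operatorname{sign}g_0+(c_{10}g_0+c_{11}g_1)/[g]_1\big)$. Since $c_{11}|g_1|/[g]_1\le\beta_*$,

$$-\operatorname{sign}(v_{0,i})\,s_j\,(B_2)_{ij}\ge\eta(1-\beta_*).$$

Thus every entry of $B_2s$ has absolute value at least $\eta(1-\beta_*)r$, and so $\|\gamma B_2(A_2-A_0)\|_F\ge cS_1$. As in part (i), $\|\gamma B_2A_0\|_F$ has $L^2$ norm at most $CS_0$. Therefore

$$\big(\mathbb E\|\gamma B_2A_2\|_F^2\big)^{1/2}\ge cS_1-CS_0. \tag{17}$$

Combined with $M_n\ge cS_0$, this gives $M_n\ge c(S_0+S_1)$.

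*Part (iii).* Let the columns of $U\in\mathbb R^{d\times k_G}$ be an orthonormal basis of the row space of $G_0$, and let $U_\perp$ complete it to a basis of $\mathbb R^d$. Then $B_1^\top B_1=\eta^2\Pi'$, where $\Pi'$ projects onto the column space of $A_0U$. This projection has rank $\min(r,k_G)$ almost surely and is independent of $A_0U_\perp$. Hence

$$\mathbb E\|B_1A_0\|_F^2=\eta^2\sigma^2\big(rk_G+\min(r,k_G)(d-k_G)\big)\ge\tfrac12\eta^2\sigma^2\min(r,k_G)(r+d).$$

This is the lower bound. During the first $n$ steps, the momentum of $B$ has rank at most $\min(r,nk_G)$. So for $t\le n$,

$$\|B_t\|_F\le n^{3/2}\eta\sqrt{\min(r,k_G)},\qquad\|A_t\|\le\|A_0\|+n\eta_A .$$

Fact 2 now gives the upper bound. ∎

### B.4 The condition on the movement of $A$ is needed

Take Gaussian initialization and inputs, $v_t=(1,\dots,1)$ and $n=2$. Train both factors by Adam with $\epsilon=0$ and $\beta_1\ge1/2$. Then (H1) and (H2) hold. By (16), $\rho=\beta_*\eta_A/\sigma$, so

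$$\frac{S_1}{S_0}=\frac{\eta_A}\sigma\sqrt{\frac{rd}{r+d}}\asymp\rho\sqrt N .$$

The upper bound in Theorem 3.2(a) would make the left side of (17) at most $CS_0$. By (17), this fails whenever $\rho\sqrt N\to\infty$. The order $N^{-1/2}$ in (H3) is therefore optimal already at the second step.
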